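# Optimal Strong Regret and Violation in Constrained Tree-Form Problems with the Fewest Policy Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Constrained Tree-Form Sequential Decision Making (CTFSDM) problem, an agent maximises reward under $m$ unknown cost constraints while observing the environment only in part. The CPD-FTRL algorithm of Pocelli has stated strong regret and violation $\widetilde O(\sqrt{H^2m|X||A|T/\rho})$. It needs a known Slater margin $\rho>0$ and deploys a new policy in each of the $T$ episodes.

This work attains the minimax rate $\widetilde O(H\sqrt{NT})$, where $N\le|X||A|$ counts the terminal sequences, without Slater's condition and with only $O(\log T)$ deployments. It also determines how many deployments are needed. For strong regret and violation of order $C\cdot H\sqrt{NT}$, up to logarithmic factors, the number is

$$\frac{\log\min\{H/\rho,\sqrt{T/N}\}}{2\log C}+\log_2\frac{\log (T/N)}{\log C},$$

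with upper and lower bounds that differ by an additive constant. Without a margin, a near-optimal rate therefore takes $\Theta(\log T/\log\log T)$ deployments, against $\Theta(\log\log T)$ batches in unconstrained bandits. If the tree is unknown, $O(H\log N)$ further deployments suffice, at the cost of a factor $\widetilde O(H)$ in the rate.

**Keywords:** Online Learning, Constrained Optimization, Sequential Decision Making, Batched Learning

## 1 | Introduction

When learning takes place in a safety-critical system, an unsafe episode cannot be repaid by a cautious one. Performance is then measured by *strong* regret and *strong* violation, which sum only the positive parts of the errors. In such systems, changing the policy is also expensive, since each new policy must be computed, inspected and installed.

Pocelli [15] studies the strong metrics in tree-form problems. Earlier methods solve a linear program in every episode, and CPD-FTRL replaces it with a cheap primal-dual step. The price is a polynomial dependence on the number of constraints and on the inverse Slater margin. Both approaches use $T$ policies.

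The present work keeps the model and the metrics of [15] and strengthens its main theorem. The margin leaves the bound, the number of constraints enters through a logarithm, and the number of policies falls from $T$ to $O(\log T)$. Margin-free $\sqrt T$ bounds were already known for methods that optimise in every episode [3, 7, 18]. The new contribution is that so few policies suffice, together with the tight trade-off among performance, margin and number of policies.

The method rests on one observation. Strong metrics forbid cancellations between episodes, but allow them inside one randomised policy. A slightly unsafe policy with high reward can therefore be mixed with a low-reward policy that still has to be tested. Each deployment either improves the accuracy or improves the terms of this exchange. The lower bound shows that no agent can improve them faster.

The work is organised as follows:

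- Chapter 2 defines the model and the metrics.
- Chapter 3 discusses earlier results and the origin of the tools used.
- Chapter 4 presents the algorithm, its guarantees, the lower bound and all proofs.
- Chapter 5 lists the questions that remain open.

## 2 | Preliminaries

### 2.1. Constrained Tree-Form problems

An episode has $H$ steps. At each step the agent observes an information set $x\in X$, plays an action $a\in A_x$, and receives a reward and $m$ costs in $[0,1]$. These may depend on a hidden state. A pair $\sigma=(x,a)$ is a *sequence*, and $|A|:=\max_x|A_x|$. By perfect recall, every information set has a unique parent sequence, which is empty at depth one.

Let $Z$ be the set of *terminal* sequences, those of depth $H$, and let $N$ be a known upper bound on $|Z|$. The choice $N=|X||A|$ is always valid.

Policies are written in sequence form: $\pi(\sigma)$ is the product of the agent's action probabilities along $\sigma$. They form a polytope $\Pi$. Let $\theta(x)$ be the product of the unknown transition probabilities leading to $x$, and put $\theta(x,a):=\theta(x)$. An episode ends in $z\in Z$ with probability $\theta(z)\pi(z)$. Given $z$, its total reward and total costs have a law that depends neither on the policy nor on earlier episodes.

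Define $r^*(z):=\theta(z)\,\mathbb E[\text{total reward}\mid z]$, and define $g_i^*(z)$ likewise for $i\in[m]:=\{1,\dots,m\}$. The expected reward and costs of $\pi$ are $\pi^\top r^*$ and $\pi^\top g_i^*$, with scalar products taken over $Z$.

### 2.2. Performance metrics

Given thresholds $\alpha\in[0,H]^m$, let

$$\mathrm{OPT}:=\max\{\pi^\top r^*:\ \pi\in\Pi,\ \pi^\top g_i^*\le\alpha_i\ \forall i\},\qquad \rho:=\max_{\pi\in\Pi}\min_{i}(\alpha_i-\pi^\top g_i^*).$$

Only feasibility is assumed, so $\rho=0$ is allowed. If $\pi_t$ is the policy of episode $t$, the strong regret and strong violation are

$$R_T:=\sum_{t=1}^T[\mathrm{OPT}-\pi_t^\top r^*]^+,\qquad V_T:=\max_i\sum_{t=1}^T[\pi_t^\top g_i^*-\alpha_i]^+.$$

Both are at most $\sum_t\Gamma(\pi_t)$, where the *gap* of a policy is

$$\Gamma(\pi):=\max\Big\{0,\ \mathrm{OPT}-\pi^\top r^*,\ \max_i(\pi^\top g_i^*-\alpha_i)\Big\}.$$

**Definition 1.** A *deployment* is a maximal run of consecutive episodes with the same policy. The number of deployments is $D_T:=1+|\{t<T:\pi_{t+1}\ne\pi_t\}|$.

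## 3 | Related works

### 3.1. Strong regret and violation

In constrained Markov decision processes (CMDPs), Efroni et al. [7] obtain $\widetilde O(\sqrt T)$ strong bounds through optimistic linear programs. Müller et al. [13] give a primal-dual method with sublinear strong bounds, and Stradi et al. [16] reach $\widetilde O(\sqrt T/\rho)$. Zhou [18] proves $\widetilde O(\sqrt T)$ strong bounds in linear CMDPs with one constraint and no margin. Zuo and Stradi [19] study the role of the margin when no violation is allowed and a strictly safe policy is given.

For trees, Bernasconi et al. [3] obtain $\widetilde O(|X||A|\sqrt T)$ by linear programming. Pocelli [15] combines the scheme of [16] with Adaptive FTRL of Fiegel et al. [8]. All these methods may change policy in every episode. The standard remedy of updating only when a visit count doubles [11] would still leave order $|X||A|\log T$ deployments.

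### 3.2. Learning with few policy changes

In unconstrained stochastic bandits, $\Theta(\log\log T)$ batches are necessary and sufficient for a near-minimax rate. With $B$ batches, the exponent of $T$ is $1/2+\Theta(2^{-B})$ [4, 9, 14]. Zhang et al. [17] obtain near-optimal regret in MDPs with $O(H+\log\log T)$ batches, and Huang et al. [10] study deployments for policy identification. The second term of the formula in the abstract is this known effect. The first is caused by the constraints and appears to be new.

### 3.3. Borrowed tools

The optimistic program used below comes from [3, 7], and computable bounds on the gap follow the policy certificates of Dann et al. [5]. Covering a convex set of policies by one of its members is an idea from optimal design [12] and policy elimination [6]. The counting argument trades a residual against a slope, as in the analysis of level-set methods by Aravkin et al. [1].

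## 4 | The CBE Algorithm

This chapter introduces *Certified Barrier Exploration* (CBE). The components are described first, then the guarantees, and finally their proofs.

### 4.1. Setting

The agent knows $T$, $\alpha$ and the tree of information sets. Theorem 4.3 removes the last assumption. Transitions, rewards, costs and $\rho$ are unknown. It is assumed that $T\ge4N$, since otherwise any single policy has total gap at most $2H\sqrt{NT}$.

The inputs are a confidence $\delta\in(0,1)$ and a parameter $C\in[2,\sqrt{T/N}]$. All logarithms written $\log$ are in base two. Let

$$\ell:=\lceil\log T\rceil+3,\qquad L:=\ln\frac{2(m+1)NT}{\delta},\qquad \kappa:=\min\Big\{\frac H\rho,\sqrt{\frac TN}\Big\},$$

$$\mathcal B(C):=\frac{\log\kappa}{2\log C}+\log\frac{\log(T/N)}{\log C}.$$

Here $H/0=\infty$. Note that $\kappa\ge1$ and $\mathcal B(C)\le\frac14\log T+\log\log T\le\log T$.

In Sections 4.2, 4.3 and 4.5, rewards, costs, thresholds and $\rho$ are divided by $H$. Episode totals then lie in $[0,1]$, and $\kappa=\min\{1/\rho,\sqrt{T/N}\}$.

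### 4.2. Main Components

#### 4.2.1. Estimators

Batch $b$ plays a policy $\mu_b$ with positive entries for $n_b$ episodes. For $f\in\{r^*,g_1^*,\dots,g_m^*\}$ and $z\in Z$, let $S$ be the sum of the corresponding episode totals over the episodes of the batch that end in $z$. The batch gives the following interval for $f(z)$:

$$\left[\frac{([\sqrt S-\sqrt L]^+)^2}{n_b\mu_b(z)},\ \frac{(\sqrt S+\sqrt L)^2}{n_b\mu_b(z)}\right].\tag{4.1}$$

Let $[\underline f_b(z),\overline f_b(z)]$ be the intersection of these intervals over batches $1,\dots,b$. The *width* of a policy is

$$w_b(\pi):=\max_f\ \pi^\top(\overline f_b-\underline f_b).$$

#### 4.2.2. Certificates

After batch $b$, the optimistic value is

$$U_b:=\max\{\pi^\top\overline r_b:\ \pi\in\Pi,\ \pi^\top\underline g_{i,b}\le\alpha_i\ \forall i\},$$

with maximiser $\widetilde\pi_b$. The *certificate* of a policy is

$$F_b(\pi):=\max\Big\{0,\ U_b-\pi^\top\underline r_b,\ \max_i(\pi^\top\overline g_{i,b}-\alpha_i)\Big\}.$$

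Let $\phi_b:=\min_{\pi\in\Pi}F_b(\pi)$, with minimiser $p_b$. Both $U_b$ and $\phi_b$ are values of linear programs.

#### 4.2.3. Exploration policy

Set $\phi_0:=1$ and $P_0:=\Pi$. For $b\ge1$, set $P_b:=\{\pi\in\Pi:F_b(\pi)\le2\phi_b\}$. If $\phi_b>0$, this polytope contains a policy with positive entries, by continuity of $F_b$. The next policy is

$$\mu_{b+1}:=\arg\max_{\mu\in P_b}\sum_{z\in Z}\ln\mu(z).\tag{4.2}$$

First-order optimality gives

$$\chi(\pi,\mu_{b+1}):=\sum_{z\in Z}\frac{\pi(z)}{\mu_{b+1}(z)}\le N\qquad\text{for all }\pi\in P_b.\tag{4.3}$$

### 4.3. CBE implementation

The target gap $\varepsilon$ and the budget $Q$ of one batch are set by

$$\varepsilon:=C\sqrt{\frac{NL\ell}{T}},\qquad \Lambda:=\frac{C^2}{\varepsilon},\qquad Q:=320NL\Lambda.$$

If $\varepsilon\ge1$, one arbitrary policy is played throughout, which already satisfies Theorem 4.1. Hence $\varepsilon<1$ is assumed, and then $1\le\Lambda\le T/N$.

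> **Algorithm 4.1** Certified Barrier Exploration (CBE)
>
> For $b=0,1,2,\dots$, until $T$ episodes have been played:
>
> 1. If $\phi_b\le\varepsilon$, play $p_b$ in all remaining episodes.
> 2. Otherwise, compute $\mu_{b+1}$ by (4.2) and play it for $n_{b+1}:=\lceil Q/\phi_b\rceil$ episodes.
> 3. Update the intervals and compute $U_{b+1}$, $\phi_{b+1}$ and $p_{b+1}$.

If an intersection is empty or the optimistic program is infeasible, the current policy is kept to the end.

### 4.4. Theoretical Guarantees

The results in this section are stated in the original units. Their proofs are in Section 4.5.

#### 4.4.1. Regret, Violation and Deployments

**Theorem 4.1.** *In every feasible CTFSDM problem, with probability at least $1-\delta$, Algorithm 4.1 attains*

$$\max\{R_T,V_T\}\le\sum_{t=1}^T\Gamma(\pi_t)\le961\,CH\sqrt{NTL\ell}\qquad\text{and}\qquad D_T\le\mathcal B(C)+3.$$

For $C=2$, the rate matches the $\Omega(H\sqrt{NT})$ lower bound for $N$-armed bandits with rewards in $[0,H]$ [2], up to logarithmic factors. The number of deployments is then at most $\frac12\log\kappa+\log\log T+3$. It adapts to $\rho$, although $\rho$ is not an input.

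#### 4.4.2. Lower Bound

The next result covers all agents, including those that know $\rho$, read the feedback after every episode and may switch at any time.

**Theorem 4.2.** *Let $N\ge20\ell^3$, $C\in[2,\sqrt{T/N}]$ and $\rho\in[0,H/4]$. There is a tree of depth $H$ with at most $N$ terminal sequences for which the following holds. Suppose that, in every problem on this tree with one constraint and margin $\rho$, an agent attains*

$$\max\{R_T,V_T\}\le\frac{CH\sqrt{NT}}{200\,\ell^{5/2}}$$

*with probability at least $1-1/(10\ell)$. Then, in one such problem, $D_T\ge\mathcal B(C)-5$ with probability at least $4/5$.*

To illustrate the two theorems, take $m=1$, $\delta=1/T$ and $20\ell^3\le N=T^{o(1)}$. Substituting $C=\operatorname{polylog}T$, or $C=T^{\beta+o(1)}$ for a fixed $\beta\in(0,1/2)$, gives the following necessary and sufficient numbers of deployments.

| Strong regret and violation | $\rho/H$ a positive constant | $\rho=0$ |
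|---|---|---|
| $H\sqrt{NT}\operatorname{polylog}T$ | $\Theta(\log\log T)$ | $\Theta(\log T/\log\log T)$ |
| $HT^{1/2+\beta+o(1)}$ | $\log\frac1\beta+O(1)$ | $\frac1{4\beta}+\log\frac1\beta+O(1)$ |

Thus, with $B$ deployments, the exponent of $T$ exceeds $1/2$ by $\Theta(2^{-B})$ under a constant margin. Without a margin, the excess is asymptotic to $1/(4B)$.

#### 4.4.3. Unknown Tree

**Theorem 4.3.** *Suppose that the agent knows only $H$ and $N$ about the tree, and sees $A_x$ on reaching $x$. After a discovery phase, CBE attains, with probability at least $1-2\delta$ and counting the discovery episodes,*

$$\max\{R_T,V_T\}=O\big(H^2\ell\sqrt{NTL}\big),\qquad D_T\le H(1+\log N)+\tfrac12\log\kappa+\log\log T+3.$$

#### 4.4.4. Comparison with Pocelli

Theorems 5.1 and 5.2 of [15] state the bound $\widetilde O(\sqrt{H^2m|X||A|T/\rho})$ for an unknown tree with a fixed number of actions. With at least two actions everywhere, $H\le\log N$, so powers of $H$ are logarithmic factors. Since $\rho\le H$, Theorem 4.3 is never worse up to such factors. It removes the factor $\sqrt{m/\rho}$, allows $\rho=0$, and replaces $T$ deployments by $O(\log^2N+\log T)$.

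CBE does use linear programming, but only $O(\log T)$ times. Each batch requires two linear programs and one concave maximisation. During an episode, the agent only samples actions and adds the feedback to counters.

### 4.5. Theoretical Analysis

#### 4.5.1. High Confidence Bounds

**Lemma 1.** *With probability at least $1-\delta$, for every completed batch $b$, every $f$ and every $\pi\in\Pi$,*

$$\underline f_b\le f\le\overline f_b,\qquad w_b(\pi)\le8\sqrt{\frac{L\,\chi(\pi,\mu_b)}{n_b}},\qquad w_1(\pi)\le\Lambda^{-1/2}\le1.$$

*Proof.* Condition on the history before batch $b$, which fixes $\mu_b$ and $n_b$. The quantity $S$ in (4.1) is a sum of independent $[0,1]$ variables with mean $u=n_b\mu_b(z)f(z)$. If $u=0$, then $S=0$. Otherwise, the Chernoff bound for either tail at a point $s$ is

$$\exp\big(-(s\ln(s/u)-s+u)\big)\le\exp\big(-(\sqrt s-\sqrt u)^2\big),$$

where the inequality follows from $\ln(s/u)\ge2(1-\sqrt{u/s})$. Hence $|\sqrt S-\sqrt u|\le\sqrt L$ except with probability $2e^{-L}$. A union bound over at most $T$ batches, $N$ sequences and $m+1$ vectors proves the first claim.

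On this event, the square roots of the two numerators in (4.1) differ by at most $2\sqrt L$ and have sum at most $2\sqrt u+2\sqrt L$. The interval therefore has length at most

$$4\sqrt{\frac{Lf(z)}{n_b\mu_b(z)}}+\frac{4L}{n_b\mu_b(z)}.$$

Put $\xi:=L\chi(\pi,\mu_b)/n_b$. The Cauchy–Schwarz inequality and $\pi^\top f\le1$ give $w_b(\pi)\le4\sqrt\xi+4\xi$. This is at most $8\sqrt\xi$ when $\xi\le1$.

For $b=1$, (4.3) gives $\xi\le1/(320\Lambda)$, so $w_1(\pi)\le\Lambda^{-1/2}$. Finally, if $\xi>1$ in a later batch, then $w_b(\pi)\le w_1(\pi)\le1\le8\sqrt\xi$. □

The event of Lemma 1 is assumed throughout Sections 4.5.2 and 4.5.3.

#### 4.5.2. The Exchange Rate

Call a completed batch $b\ge1$ *open* if $\phi_b>\varepsilon$. All batches before an open one are open. For an open batch, define

$$a_b:=\max\Big\{1,\ \max_{1\le j<b}\frac{U_j-U_b}{\phi_j}\Big\},$$

with $a_1=1$. This *exchange rate* measures how much reward above $U_b$ an earlier policy $p_j$ offers per unit of certificate.

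**Lemma 2.** *The following hold.*

1. *$U_b\ge\mathrm{OPT}$ and $F_b\ge\Gamma$. Moreover, $U_b$, $F_b$ and $\phi_b$ are non-increasing in $b$.*
2. *$\phi_b\le w_b(\widetilde\pi_b)\le1$.*
3. *Over open batches, $a_b$ is non-decreasing and $a_b\le2\kappa$.*

*Proof.* An optimal policy is feasible in the optimistic program, and the intervals are valid and nested. This proves the first claim. The definition of $\widetilde\pi_b$ gives $F_b(\widetilde\pi_b)\le w_b(\widetilde\pi_b)$, which proves the second.

The rate $a_b$ is non-decreasing because $U_b$ is non-increasing. For $1\le j<b$,

$$U_j-U_b\le U_j-\mathrm{OPT}\le\phi_j+(p_j^\top r^*-\mathrm{OPT}).$$

The last bracket is at most $1\le\phi_j/\varepsilon\le\phi_j\sqrt{T/N}$.

If $\rho>0$, let $\pi^\circ$ attain the margin. Since $p_j$ violates each constraint by at most $\phi_j$, the policy $(\rho p_j+\phi_j\pi^\circ)/(\rho+\phi_j)$ is feasible. Hence $\rho\,p_j^\top r^*\le(\rho+\phi_j)\mathrm{OPT}$, and the bracket is also at most $\phi_j/\rho$. Therefore $a_b\le1+\kappa\le2\kappa$. □

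The next lemma shows that a policy is explored even before it becomes the optimistic one.

**Lemma 3.** *If batch $b$ is open and $1\le j<b$, then*

$$\Lambda\,w_{j+1}(\widetilde\pi_b)^2\le\max\Big\{w_j(\widetilde\pi_b),\ \phi_j\,\frac{a_b}{a_j}\Big\}.$$

*Proof.* Write $\pi:=\widetilde\pi_b$, $w:=w_j(\pi)$, $d:=U_j-U_b\ge0$ and $v:=w+d/a_j$. Consider the affine functions

$$h_0(\mu):=U_j-\mu^\top\underline r_j,\qquad h_i(\mu):=\mu^\top\overline g_{i,j}-\alpha_i\quad(i\in[m]).$$

A policy belongs to $P_j$ exactly when all of them are at most $2\phi_j$. Since the intervals are nested, $\pi^\top\overline r_j\ge U_b$ and $\pi^\top\underline g_{i,j}\le\alpha_i$. Thus

$$h_0(\pi)\le d+w,\qquad h_i(\pi)\le w\quad(i\in[m]).$$

Suppose first that $a_j>1$. Choose $1\le k<j$ with $U_k-U_j=a_j\phi_k$. From $F_k(p_k)=\phi_k$ and nestedness,

$$h_0(p_k)\le\phi_k-a_j\phi_k,\qquad h_i(p_k)\le\phi_k\quad(i\in[m]).$$

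Set $\lambda:=d/(a_j\phi_k)$. The reward surplus of $p_k$ then cancels $d$, and

$$h_i(\pi)+\lambda h_i(p_k)\le v\qquad(i=0,\dots,m).\tag{4.4}$$

If $a_j=1$, then (4.4) holds with $\lambda:=0$ and $k:=j$. In both cases $\lambda\le\lambda':=v/\phi_j$, because $\phi_k\ge\phi_j$.

Now define

$$\nu:=\frac{\pi+\lambda p_k+\lambda'p_j}{1+\lambda+\lambda'}\in\Pi.$$

By (4.4) and $h_i(p_j)\le\phi_j$, every $h_i(\nu)$ is at most $2\lambda'\phi_j/(1+\lambda+\lambda')\le2\phi_j$. Hence $\nu\in P_j$. Since $\pi\le(1+2\lambda')\nu$ entrywise, (4.3) gives

$$\chi(\pi,\mu_{j+1})\le N\,\frac{\phi_j+2v}{\phi_j}.$$

Lemma 1 and $n_{j+1}\ge Q/\phi_j$ now yield

$$w_{j+1}(\pi)^2\le\frac{64NL(\phi_j+2v)}{Q}=\frac{\phi_j+2v}{5\Lambda}.$$

Finally, $d\le a_b\phi_j$ and $a_b\ge a_j$, so $\phi_j+2v\le2w+3\phi_ja_b/a_j$. The claim follows. □

#### 4.5.3. Regret, Violation and Deployments

**Lemma 4.** *If batch $B$ is open, then $B\le\mathcal B(C)+\frac12$.*

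*Proof.* For $1\le b\le B$, define

$$y_b:=\big[\log(\Lambda\phi_b)-2^{-b}\log\Lambda\big]^+,\qquad e_b:=\big[2\log C-2^{-b}\log\Lambda\big]^+.$$

The sequence $e_b$ is non-decreasing. Moreover $y_b\ge e_b$, because $\Lambda\phi_b>\Lambda\varepsilon=C^2$.

*Step 1.* If $y_b>0$, there is an index $1\le j<b$ such that

$$2^{b-j}y_b\le y_j+\log a_b-\log a_j.\tag{4.5}$$

To see this, put $u_j:=\log(\Lambda w_j(\widetilde\pi_b))-2^{-j}\log\Lambda$ for $1\le j\le b$. Lemma 2 gives $u_b\ge y_b>0$, and Lemma 1 gives $u_1\le0$. Multiplying the inequality of Lemma 3 by $\Lambda$ and taking logarithms gives

$$2u_{j+1}\le\max\{u_j,\ y_j+\log a_b-\log a_j\}.$$

Apply this for $j=b-1,b-2,\dots$, and stop the first time that the second entry attains the maximum. This must happen, since otherwise $0<2^{b-1}u_b\le u_1\le0$. At that index, (4.5) holds.

*Step 2.* For every $b\le B$,

$$\log a_b\ge y_b+\sum_{k=1}^be_k.\tag{4.6}$$

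The proof is by induction. If $y_b=0$, which includes $b=1$, the right-hand side is zero. Otherwise take $j$ from Step 1. The induction hypothesis and $2^{b-j}\ge b-j+1$ give

$$\log a_b\ge(\log a_j-y_j)+2^{b-j}y_b\ge\sum_{k=1}^je_k+(b-j)y_b+y_b.$$

Since $y_b\ge e_b\ge e_k$ for $k\le b$, (4.6) follows.

*Step 3.* Let $b_0:=\big\lfloor\log\frac{\log(T/N)}{\log C}\big\rfloor$. There is nothing to prove if $B\le b_0$. Since $\Lambda\le T/N$, it holds that $2^{-b_0}\log\Lambda\le2\log C$. Thus $e_k\ge(1-2^{b_0-k})\,2\log C$ for $k>b_0$, and (4.6) gives

$$\frac{\log a_B}{2\log C}\ge(1-2^{b_0-B})+\sum_{k=b_0+1}^B(1-2^{b_0-k})=B-b_0.$$

By Lemma 2 and $C\ge2$, the left-hand side is at most $\frac{\log\kappa}{2\log C}+\frac12$. □

*Proof of Theorem 4.1.* After the last open batch, the algorithm plays at most one more batch and one final policy. If no batch is open, it makes at most two deployments. Lemma 4 therefore gives $D_T\le\mathcal B(C)+3\le\ell$.

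The policy $\mu_{b+1}$ has gap at most $2\phi_b$. This follows from Lemma 2 for $b\ge1$ and is immediate for $b=0$. Its batch contributes at most $2\phi_b\lceil Q/\phi_b\rceil\le3Q$ to the total gap. The final policy has gap at most $\varepsilon$. Hence

$$\sum_{t=1}^T\Gamma(\pi_t)\le3Q\ell+\varepsilon T=961\,C\sqrt{NTL\ell}.$$

Multiplying by $H$ restores the original units. □

#### 4.5.4. Lower Bound

*Proof of Theorem 4.2.* It suffices to treat $H=1$. For general $H$, the first action is followed by $H-1$ forced moves that repeat its reward and cost, as in [8].

Three standard facts are used. The first is Pinsker's inequality. The second is the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws. The third is the chain rule: if two problems differ in the law of one action, the divergence between the histories up to a bounded stopping time is the expected number of plays of that action times the divergence of its laws.

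*Parameters.* Let

$$\eta:=\frac1{10\ell},\quad K:=\Big\lfloor\frac N{2\ell}\Big\rfloor,\quad M:=\frac{4T}{C^2},\quad\gamma:=\frac{\eta C}{6}\sqrt{\frac KT},\quad\mathcal R:=\eta^2C\sqrt{KT}.$$

Then $K\ge10\ell^2$, $1\le M\le T$ and $\gamma\le\eta$. Since $\ell\ge5$, also $\mathcal R\le\gamma T/8$. Since $K\ge N/(4\ell)$, the agent attains $\max\{R_T,V_T\}\le\mathcal R$ with probability at least $1-\eta$. Set

$$J:=\Big[\Big\lfloor\frac{\log\kappa}{2\log C}\Big\rfloor-1\Big]^+,\qquad I:=\Big[\Big\lfloor\log\frac{\log(T/N)}{\log C}\Big\rfloor-2\Big]^+,$$

so that $\mathcal B(C)-5\le I+J\le\ell-3$.

Put $s_0:=0$ and $s_j:=\gamma C^{2j}/4$ for $j\in[J]$. For such $j$, $C^{2j}\le\kappa/C^2$. Moreover $2(\gamma+\rho)\le2(\eta C+1)/\kappa\le C^2/\kappa$. Therefore

$$s_j\le\frac{\gamma}{8(\gamma+\rho)}.\tag{4.7}$$

Finally, put $t_1:=N$, $t_{i+1}:=C\sqrt{Tt_i}$ and $\Delta_i:=\eta\sqrt{K/t_i}\le\eta$. The $t_i$ are increasing. If $I\ge1$, then $2^{-I}\log(T/N)\ge4\log C$, and so

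$$t_{I+1}=C^2T\,(C^2T/N)^{-2^{-I}}\le M.$$

*The problems.* The threshold is $1/2$. The environment selects $x_0$ with probability $1/2$, and each of $x_1,\dots,x_\ell$ with probability $1/(2\ell)$.

- At $x_0$ there are groups $j=0,\dots,J$ of $K$ actions each. An action of group $j$ has reward $1-2s_j$ and a Bernoulli cost of mean $\frac12+2\gamma$. One further *safe* action has reward $0$ and cost $\frac12-2\rho$.
- At $x_i$, for $i\ge1$, there are $K$ actions with cost $\frac12$ and Bernoulli rewards of mean $\frac12$. For $i\le I$, one action $k_i$ has mean reward $\frac12+\Delta_i$ instead.

There are at most $2\ell K\le N$ terminal sequences, and the margin is $\rho$. These are the *base problems*. The indices $k_1,\dots,k_I$ are drawn independently and uniformly.

Let $q_{t,j}$ and $q_{t,\mathrm{safe}}$ be the probabilities that $\pi_t$ assigns at $x_0$ to group $j$ and to the safe action. The reward of $\pi_t$ falls short of the unconstrained maximum by

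$$d_t=\sum_{j=0}^Js_jq_{t,j}+\frac{q_{t,\mathrm{safe}}}2+\sum_{i=1}^I\frac{\Delta_i}{2\ell}\big(1-\pi_t(x_i,k_i)\big).$$

*Step 1: an untested group may contain a feasible action.* Let $\tau_j$ be the first episode at which $\sum_{t\le\tau_j}q_{t,j}\ge M$, or $T$ if there is none. Define

$$E_j:=\Big\{\sum_{t\le\tau_j}[d_t-s_j]^+\le\mathcal R\Big\}.$$

Fix a base problem. Group $j$ is played at most $(M+1)/2\le M$ times in expectation up to $\tau_j$. Some action of the group is therefore played at most $M/K$ times in expectation.

Change the mean cost of that action to $\frac12$. The margin is still $\rho$, and a policy with shortfall $s_j$ is now feasible. In the modified problem $R_T\ge\sum_t[d_t-s_j]^+$, so $E_j$ fails with probability at most $\eta$.

The divergence from the base problem to the modified one, up to $\tau_j$, is at most $16\gamma^2M/K\le2\eta^2$. By Pinsker's inequality, $E_j$ fails in the base problem with probability at most $2\eta$.

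*Step 2: early policies miss the better actions.* For $i\in[I]$ and $k\in[K]$, let $G_{i,k}$ be the event that at most $\ell$ deployments begin in episodes $t\le t_i$ and one of their policies has $\pi(x_i,k)>\frac12$.

Fix the indices other than $k_i$. Let $\mathbb P'$ refer to the problem in which $x_i$ has no better action. Then $\sum_k\mathbb P'(G_{i,k})\le\ell$.

The divergence up to time $t_i$ from $\mathbb P'$ to the problem with $k_i=k$, averaged over $k$, is at most $8\Delta_i^2t_i/(2\ell K)\le\eta^2$. The inequalities of Pinsker and Jensen give

$$\mathbb P(G_{i,k_i})\le\ell/K+\eta\le2\eta.$$

By a union bound, with probability at least $1-2\eta(I+J+2)\ge4/5$, all $E_j$ hold, no $G_{i,k_i}$ holds, and $V_T\le\mathcal R$. Some fixed choice of $k_1,\dots,k_I$ has the same property.

It remains to show that $D_T\ge I+J$ on this event. It may be assumed that $D_T\le\ell$. Since $\tau_0\ge M$, the event $E_0$ gives

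$$\sum_{t\le M}d_t\le\mathcal R.\tag{4.8}$$

*Step 3: at least $I+1$ deployments begin by time $M$.* Let $i\in[I]$, and suppose that no deployment begins in $(t_i,t_{i+1}]$. Since $G_{i,k_i}$ fails, $d_t\ge\Delta_i/(4\ell)$ for all $t\le t_{i+1}$. Then

$$\sum_{t\le M}d_t\ge\frac{t_{i+1}\Delta_i}{8\ell}=\frac{\eta C\sqrt{KT}}{8\ell}>\mathcal R,$$

which contradicts (4.8). So a deployment begins in each of these $I$ intervals, and another begins at $t=1$.

*Step 4: at least $J$ distinct policies are played after time $M$.* The cost of $\pi_t$ minus the threshold is $\gamma-(\gamma+\rho)q_{t,\mathrm{safe}}$. Hence $V_T\le\mathcal R$ implies

$$\sum_{t=1}^Td_t\ge\frac{\gamma T-\mathcal R}{2(\gamma+\rho)}\ge\frac{7\gamma T}{16(\gamma+\rho)}.$$

Fix $j\in[J]$. If $\sum_{t\le T}q_{t,j}<M$, then $\tau_j=T$, and $E_j$ with (4.7) gives

$$\sum_{t=1}^Td_t\le s_jT+\mathcal R\le\frac{\gamma T}{4(\gamma+\rho)},$$

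a contradiction. Group $j$ thus reaches total weight $M$, and

$$\sum_{t\le\tau_j}d_t\ge s_jM\ge\gamma T\ge8\mathcal R.$$

Three kinds of episode contribute little to this sum:

- Those with $t\le M$ contribute at most $\mathcal R$, by (4.8).
- Those with $d_t>2s_j$ contribute at most $2\mathcal R$, by $E_j$.
- Those with $d_t\le2s_j/C^2$ contribute at most $2s_jT/C^2=s_jM/2$.

Together they contribute less than $s_jM$. Hence some $t>M$ has $d_t\in(2s_j/C^2,\,2s_j]$. These intervals are disjoint for different $j$, so $J$ distinct policies are played after time $M$.

At least $J-1$ deployments therefore begin after time $M$. Together with Step 3, this gives $D_T\ge I+J\ge\mathcal B(C)-5$. □

#### 4.5.5. Unknown Tree

*Proof of Theorem 4.3.* The tree is discovered one depth at a time. Let $n:=\lceil\sqrt{NTL}\rceil$ and $W:=\lfloor\log N\rfloor+1\le\ell$.

*Discovery.* Phase $h\in[H]$ starts from the set $\Sigma$ of known sequences of depth $h-1$ and lasts $W$ rounds. At the start of a round, let $k(\sigma)$ be the larger of $1$ and the number of known children of $\sigma\in\Sigma$. There are at most $N$ information sets of depth $h$, and each $\sigma$ has a child, so $\sum_\sigma k(\sigma)\le N$.

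The agent chooses $\mu$ maximising $\sum_{\sigma\in\Sigma}k(\sigma)\ln\mu(\sigma)$, with uniform play wherever this leaves it undefined. It plays $\mu$ for $n$ episodes and records the new children of $\Sigma$. As in (4.3),

$$\sum_{\sigma\in\Sigma}k(\sigma)\frac{\pi(\sigma)}{\mu(\sigma)}\le N\qquad\text{for all }\pi\in\Pi.\tag{4.9}$$

Discovery takes at most $HW$ deployments and $HWn$ episodes. If the horizon ends during it, the theorem already holds.

*The undiscovered part is rarely reached.* Let $u(\sigma)$ be the sum of $\theta(x)$ over the children of $\sigma$ still unknown at the end of the phase. Within a round, let $Y_t$ indicate that episode $t$ finds a new child of $\sigma$, and let $\overline Y_t$ be its conditional mean. The unknown set only shrinks, so $\overline Y_t\ge\mu(\sigma)u(\sigma)$ on every sample path.

The process $\exp\sum_t(\overline Y_t/2-Y_t)$ is a supermartingale. By Markov's inequality and a union bound over at most $T$ rounds and $N$ sequences, with probability at least $1-\delta$,

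$$n\mu(\sigma)u(\sigma)\le2\sum_tY_t+2L$$

for every round and every $\sigma$.

A round that finds more than $k(\sigma)$ new children at least doubles $k(\sigma)$. This happens at most $\log N$ times. Each $\sigma$ therefore has a round with $\sum_tY_t\le k(\sigma)$, and in that round

$$u(\sigma)\le\frac{4Lk(\sigma)}{n\mu(\sigma)}.$$

Summing (4.9) over the rounds gives $\sum_\sigma\pi(\sigma)u(\sigma)\le4LWN/n$. Summing over the phases, every policy leaves the discovered tree with probability at most $\zeta:=4HLWN/n$.

*Reduction to a known tree.* Below each known non-terminal sequence, including the empty one, merge all unknown children into one artificial branch of forced moves. An episode entering such a branch is assigned total reward $1$ and total costs $0$. The actual play there is uniform.

This auxiliary problem has a known tree with at most $N':=(H+1)N$ terminal sequences. For every policy, it raises the reward and lowers each cost by amounts in $[0,\zeta]$. It is therefore feasible, its optimum and margin are at least the original ones, and its gap $\Gamma'$ satisfies $\Gamma\le\Gamma'+\zeta$.

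Run CBE on it with parameters $N'$, $T$ and $C=2$ until the episodes end. If $T<4N'$, play one arbitrary policy instead. By Theorem 4.1, with probability at least $1-2\delta$ the total gap is at most

$$HWn+\zeta T+O\Big(\sqrt{N'T\ell\,(L+\ln(H+1))}\Big)=O\big(H\ell\sqrt{NTL}\big),$$

and $D_T\le HW+\frac12\log\kappa+\log\log T+3$. Multiplying the gap by $H$ completes the proof. □

## 5 | Conclusions and future developments

### 5.1. Conclusions

Minimax strong regret and violation in CTFSDM problems, up to logarithmic factors, require neither a Slater margin nor frequent policy updates. The margin instead determines how many policies must be deployed. For known trees, Theorems 4.1 and 4.2 fix that number up to an additive constant, once logarithmic factors in the regret and violation are disregarded.

### 5.2. Future Developments

It is not known whether the $H\log N$ discovery deployments of Theorem 4.3 are necessary. A second question concerns general CMDPs. The one-step problems of Theorem 4.2 are CMDPs, so the lower bound applies there. The upper bound relies on the factorisation $\theta(z)\pi(z)$, and a counterpart of (4.3) would be needed when occupancies depend on unknown transitions in a more general way.
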